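\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[comma]{natbib}

\newcommand{\BFDR}{{\rm BFDR}}
\newcommand{\FDR}{{\rm FDR}}
\newcommand{\FDP}{{\rm FDP}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\E}{{\rm E}}
\newcommand{\lv}{{\bf 1}}
\newcommand{\pv}{\boldsymbol{p}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{theorem}{THEOREM}
\newtheorem{definition}{DEFINITION}
\newtheorem{prop}{PROPOSITION}
\newtheorem{cor}{COROLLARY}
\newtheorem{lemma}{LEMMA}

\begin{document}
\title{\large \bf Frequentist Validity of Fully Bayesian False Discovery Rate Control: Necessary and Sufficient Conditions under Arbitrary Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian and frequentist false discovery rate (FDR) procedures are known to agree when the two-groups model is given or consistently estimated, but its null proportion is not identifiable. This paper determines when a fully Bayesian procedure, with a histogram prior on the alternative density, controls the frequentist FDR under no assumption on the non-null $p$-values. We first bound, for every data set, the gap between the Bayesian FDR and the frequentist estimate based on the posterior null proportion. We then give a necessary and sufficient condition for asymptotic control at the nominal level, uniformly over dense, sparse and adversarial alternatives. For Dirichlet weights with parameter $a$, the condition is $a\le 1$. The procedure is then asymptotically optimal for every alternative density and, with finer bins near zero, matches the $q$-value method beyond a polylogarithmic number of discoveries. For $a>1$ we find the exact limit of the worst-case FDR. The posterior can multiply the non-null proportion by $a$ while fitting the data perfectly in the limit. Finally, we treat a prior that does not depend on the number of tests, and non-exchangeable hypotheses.
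\end{abstract}

\section{Introduction}

The false discovery rate of \citet{BH} is the standard error criterion in large-scale testing, and there are two established ways to control it. Frequentist methods, such as the Benjamini--Hochberg (B-H) procedure and the $q$-value method \citep{Storey}, threshold $p$-values and need no model for the alternatives. Bayesian methods average posterior null probabilities, or local fdr's \citep{Efron,Newton,Mueller}. They can learn where the signals lie, but their guarantee is an average over the prior.

\citet{Wen} asked for necessary and sufficient conditions under which the two approaches give concordant results. That paper shows that their rejection paths merge when the two-groups model is known, or when the mixture density is estimated consistently and both methods use the same estimate of the null proportion $\pi_0$. To reach the oracle it assumes, as do \citet{SC}, that this estimate is consistent. The assumption is a serious one, since only an upper bound on $\pi_0$ is identifiable \citep{GW,PS}.

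Existing frequentist guarantees for Bayesian procedures avoid the difficulty by restricting the alternatives. \citet{GRT} prove posterior consistency under shape constraints that identify $\pi_0$. In the sparse normal means model, where $\pi_0\to1$, \citet{CR} bound the FDR of spike-and-slab procedures up to constant factors. \citet{ACR} obtain the nominal level for the averaged local fdr rule when the signals are strong, and \citet{BCV} study the horseshoe prior. We know of no earlier result in which a fully Bayesian procedure attains the nominal level uniformly over all alternatives while retaining optimal power.

In this article we prove such a result and characterize the histogram priors for which it holds. The procedure is the ordinary posterior rule, with a uniform prior on the null probability, no identifiability constraint and no frequentist correction. Under a flat or Jeffreys prior on the histogram, the posterior moves by itself to the largest null proportion compatible with the data. Under any Dirichlet prior more concentrated than the flat one, it fails to do so for some alternatives, and the FDR is inflated by an amount that we compute.

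Several ideas have precedents. Posteriors of partially identified parameters are governed by a conditional prior \citep{Gustafson}, and high-dimensional priors can be unintentionally informative \citep{Linero}. A threshold in a Dirichlet parameter also decides the behavior of overfitted finite mixtures \citep{RM}. The lowest bar of a histogram is a known frequentist estimator of $\pi_0$ \citep{NM}.

Section 2 fixes the setting and Section 3 states the results. Section 4 evaluates the formulas in examples, and Section 5 discusses their scope. All proofs are in the appendices.

\section{Background}

\subsection{Model and notation}

We distinguish the distribution of the data from the analyst's model. A {\em configuration} consists of a joint law for $\pv=(p_1,\dots,p_m)$ and a fixed set of $m_0$ true nulls whose $p$-values are independent and uniform on $[0,1]$. The other $p$-values are arbitrary and may even depend on the null ones. For $\pi_0\in(0,1)$, let $\mathcal C_m(\pi_0)$ be the set of configurations with $m_0\ge\pi_0m$. It includes the global null and all sparse configurations.

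The {\em two-groups model} is a mixture of configurations. Each hypothesis is independently null with probability $\pi_0>0$, and the non-null $p$-values are independent with density $f_1$. We write
\[
f_c=\pi_0+(1-\pi_0)f_1,\qquad \bar\pi=\essinf f_c\ \ge\ \pi_0 .
\]
Thus $\bar\pi$ is the largest null proportion that can produce $f_c$. The {\em zero assumption} (ZA) is the statement $\bar\pi=\pi_0$.

The analyst's model is
\begin{equation}\label{model}
\begin{aligned}
&\theta\sim{\rm Uniform}(0,1),\qquad \gamma_i\mid\theta\stackrel{i.i.d.}{\sim}{\rm Bernoulli}(1-\theta),\\
&p_i\mid\gamma_i=0\sim{\rm Uniform}(0,1),\qquad p_i\mid\gamma_i=1,g\ \sim g,
\end{aligned}
\end{equation}
with a prior on $g$ independent of $\theta$. Its mixture density is $h=\theta+(1-\theta)g$. A {\em histogram prior} divides $[0,1]$ into right-closed bins $A$ of length $|A|$ and sets $g=\sum_Aw_A\lv_A/|A|$ for random weights $w$. Let $n_A$ be the number of $p$-values in $A$ and $V_A$ the number of true nulls among them. The observed histogram $\hat f$ has heights $\hat f_A=n_A/(m|A|)$.

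\begin{definition}
Fix $a>0$ and start with $K$ equal bins and an integer $r\ge0$. If $r\ge1$, replace the first $r$ bins by $J=\lceil6r\log m\rceil$ {\em tail bins} with right endpoints $(r/K)(1+1/r)^{-j}$, $0\le j<J$. The other bins are {\em regular}. The {\em Dirichlet histogram prior} draws $w$ from the Dirichlet distribution with parameters $a_A=a$ for regular bins and $a_A=1/m$ for tail bins.
\end{definition}

For this prior we always assume that, as $m\to\infty$,
\begin{equation}\label{design}
K\to\infty,\qquad K\log m=o(m),\qquad r\le\log m,\qquad r\log^2m=o(K).
\end{equation}
The case $r=0$ is the textbook conjugate prior. Tail bins are needed only for power against sparse signals.

\subsection{Rejection paths and control of FDR}

Let $u_i=\Pr(\gamma_i=0\mid\pv)$ be the exact posterior probability under (\ref{model}), and let $\hat\pi_0=m^{-1}\sum_iu_i$. Under a histogram prior, $u_i$ takes a common value $u_A$ in each bin. Sort the $u_i$, breaking ties at random. In the terminology of \citet{Wen}, the Bayesian and frequentist {\em rejection paths} are
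\[
\BFDR_i=\frac1i\sum_{j\le i}u_{(j)},\qquad \widehat{\FDR}_i=\frac{m\,\tilde\pi_0\,p_{(i)}}{i}.
\]
The B-H procedure takes $\tilde\pi_0=1$. The $q$-value method takes $\tilde\pi_0=\min[1,\#\{i:p_i>\eta\}/\{m(1-\eta)\}]$ for a fixed $\eta\in(0,1)$.

At level $\alpha\in(0,1)$, the {\em Bayesian procedure} rejects the first $R=\max\{i:\BFDR_i\le\alpha\}$ hypotheses, with $R=0$ if there is no such $i$. Its false discovery proportion (FDP) is the number of rejected true nulls divided by $R\vee1$. Its frequentist FDR is the expectation of the FDP under the true distribution.

\begin{definition}
The Bayesian procedure is {\em uniformly valid} if, for all $\alpha,\pi_0\in(0,1)$,
\[
\limsup_{m\to\infty}\ \sup_{\mathcal C_m(\pi_0)}\FDR\le\alpha .
\]
\end{definition}

\section{Results}

\subsection{Concordance for every data set}

We begin with a deterministic statement. For a Borel set $S\subset[0,1]$ of length $|S|$, let $M_\lambda$ be the marginal likelihood of (\ref{model}) after the null density is replaced by the density proportional to $\exp(\lambda\lv_S)$. Put
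\[
\Gamma_+=\sup_{\lambda\ge0}\log(M_\lambda/M_0),\qquad \Gamma_-=\sup_{\lambda\le0}\log(M_\lambda/M_0).
\]

\begin{theorem}\label{t1}
For any prior on $g$ and any data with $M_0<\infty$,
\[
\pm\Big(\sum_{i:\,p_i\in S}u_i-m\hat\pi_0|S|\Big)\le\sqrt{2m|S|\,\Gamma_\pm}+\Gamma_\pm/3 .
\]
For the Dirichlet histogram prior, every union of bins $S$ and every data set,
\[
\Gamma_\pm\le\Gamma:=\log(m+1)+\sum_A\Big\{a_A\log(em)+\log\frac m{a_A\wedge1}\Big\}=O(K\log m).
\]
\end{theorem}

After division by the number of $p$-values in $S$, the two terms on the left are the Bayesian FDR of $S$ and its frequentist estimate based on $\hat\pi_0$.

\begin{cor}\label{c1}
For the Dirichlet histogram prior, $\hat\pi_0\le\tilde\pi_0+o(1)$ uniformly over data sets. If $r\ge1$, then for every data set, every $i$ and every $\epsilon\in(0,1]$,
\[
\BFDR_i\le\Big(1+\frac1r\Big)\frac{m(\hat\pi_0+\epsilon)p_{(i)}}i+\frac{\Gamma+2}{\epsilon\,i}.
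\]
\end{cor}
\begin{proof}
See Appendix A for both statements.
\end{proof}

\noindent{\bf Remark 1.} Take $r=\lceil\log\log m\rceil$ and $K=\lceil\log^3m\rceil$, and let $\tilde\pi_0$ stay away from zero. Whenever the B-H or $q$-value method at level $\alpha$ makes a number of rejections of larger order than $\log^4m$, the Bayesian procedure at level $\alpha+o(1)$ makes at least as many.

\subsection{Frequentist validity of Bayesian FDR control}

Theorem \ref{t1} holds for every $a$, but it does not say that $\hat\pi_0$ is large enough. The next result gives the exact requirement for a general histogram prior.

\begin{theorem}\label{t2}
Use $K\ge2$ equal bins and any prior on $w$. Assume that every vector of counts $(n_A)$ has marginal probability at least $e^{-\Gamma}$, for some $\Gamma$ with $K\Gamma=o(m)$. Then the Bayesian procedure is uniformly valid if and only if
\begin{equation}\label{crit}
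\liminf_{m\to\infty}\ \inf_{\pv}\Big\{\E(\theta\mid\pv)-\min_A\hat f_A\Big\}\ge0 .
\end{equation}
Condition (\ref{crit}) holds if $K\to\infty$ and $w$ has a density on the simplex that is nondecreasing along every ray from the uniform weights.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\noindent{\bf Remark 2.} The mechanism is geometric. The data determine $h$, and the alternatives compatible with $h$ form a ray from the null, $g=1+(h-1)/(1-\theta)$. If $g$ has prior density $\varpi$, then the density of $\theta$ given $h$ is proportional to
\begin{equation}\label{ray}
(1-\theta)^{-(K-1)}\,\varpi\Big(1+\frac{h-1}{1-\theta}\Big),\qquad 0\le\theta\le\min_Ah_A .
\end{equation}
The Jacobian drives $\theta$ to its upper limit unless $\varpi$ decreases along the ray. The posterior therefore adopts the ZA, although the ZA has prior probability zero.

\medskip
\noindent{\bf Remark 3.} The ray condition holds for symmetric Dirichlet weights with $a\le1$, because $\sum_A\log w_A$ is concave and maximal at the uniform weights. It also holds for a finite P\'olya tree with ${\rm Beta}(a,a)$ splits and $a\le1$. That prior has density proportional to $\prod_I(1-y_I^2)^{a-1}/g_I$, where $g_I$ is the mean of $g$ on an internal node $I$ and $(1\pm y_I)/2$ are its split proportions. Along a ray, each $|y_I|$ increases and the product of the $g_I$ over each level decreases. For both priors, the assumption on $\Gamma$ holds when $K^2\log m=o(m)$.

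\medskip
For Dirichlet weights we can determine the worst case exactly, over the wider range (\ref{design}) and with tail bins allowed. For $\tau\in(0,1]$, define
\[
\ell_a(\tau)=\big\{1-(a\vee1)(1-\tau)\big\}_+ .
\]

\begin{theorem}\label{t3}
Use the Dirichlet histogram prior, fix $\pi_0\in(0,1)$ and write $\ell=\ell_a(\pi_0)$.
\begin{enumerate}
\item If $\ell>0$, then for every $\epsilon>0$,
\[
\sup_{\mathcal C_m(\pi_0)}\Pr\Big(\frac{V_A}{n_A}>\frac{\pi_0}{\ell}\,u_A+\epsilon\ \mbox{ for some nonempty bin }A\Big)\to0,
\]
and $\limsup_m\sup_{\mathcal C_m(\pi_0)}\FDR\le\alpha\pi_0/\ell$ for every $\alpha$.
\item If $\alpha<\ell$, then
\[
\lim_{m\to\infty}\ \sup_{\mathcal C_m(\pi_0)}\FDR=\frac{\alpha\,\pi_0}{1-(a\vee1)(1-\pi_0)} .
\]
\item If $\alpha>\ell$, there are configurations in $\mathcal C_m(\pi_0)$ under which all hypotheses are rejected with probability tending to one.
\end{enumerate}
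In particular, the Bayesian procedure is uniformly valid if and only if $a\le1$.
\end{theorem}
\begin{proof}
See Appendices C and D.
\end{proof}

\noindent{\bf Remark 4.} For $a\le1$, part 1 says that the local fdr's are simultaneous upper confidence bounds, up to $o(1)$, on the realized null fractions of the bins. The analyst may therefore choose any union of bins after seeing the data. The class of configurations is wide enough for the B-H procedure itself to exceed its level \citep{Su}. This width is not the cause of the failure for $a>1$, which already occurs in the two-groups model.

\subsection{Optimality in the two-groups model}

We next identify the limit of the procedure for each alternative density. Set $\theta_a=\bar\pi$ if $a\le1$. If $a>1$, set
\begin{equation}\label{thetaa}
\theta_a=\sup\Big\{t\in[0,\bar\pi):\ \int_0^1\frac{1-t}{f_c(p)-t}\,dp\le\frac a{a-1}\Big\},\qquad\sup\emptyset=0 .
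\end{equation}
Let $\alpha_*=\theta_a/\esssup f_c$, which is zero when $f_1$ is unbounded.

\begin{theorem}\label{t4}
Use the Dirichlet histogram prior. In the two-groups model with any density $f_1$, the following hold.
\begin{enumerate}
\item $m^{-1}\sum_i|u_i-\theta_a/f_c(p_i)|\xrightarrow{p}0$.
\item If $\alpha>\alpha_*$, then $\FDP\xrightarrow{p}\min(\pi_0,\alpha\pi_0/\theta_a)$, read as $\pi_0$ when $\theta_a=0$.
\item Let $a\le1$ and $\alpha>\alpha_*$. Any procedure that has $\FDP\le\alpha+o_p(1)$ in every two-groups model makes at most $o_p(m)$ more true discoveries than the Bayesian procedure.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

\noindent{\bf Remark 5.} No smoothness, boundedness or monotonicity of $f_1$ is assumed. Under the ZA and with $a\le1$, the local fdr's converge to those of the oracle. Given part 1, part 3 follows from the usual optimality argument for local fdr thresholds \citep{SC,NW}. It concerns control of the FDP in probability, since a constraint on the expectation alone can be exploited by randomizing between very different rejection sets \citep{NW}.

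\medskip
So far the bins have depended on $m$. A prior on the resolution removes this dependence.

\begin{theorem}\label{t5}
Draw $k\ge1$ with probabilities $\rho_k>0$ such that $\log(\rho_k/\rho_{k+1})/(k2^k)\to\infty$. Given $k$, use $2^k$ equal bins with ${\rm Dirichlet}(a,\dots,a)$ weights, where $a\le1$. Suppose that $f_c$ is uniform, or is not a histogram on $2^k$ equal bins for any $k$. Then the conclusions of Theorem \ref{t4} hold, and for $\alpha<\alpha_*$ the probability of any rejection tends to zero. Hence $\limsup_m\FDR\le\alpha$ for all $\alpha\ne\alpha_*$.
\end{theorem}
\begin{proof}
See Appendix F.
\end{proof}

\noindent{\bf Remark 6.} The exceptional densities are those of the form that the prior generates, and some exceptions are unavoidable. Suppose that, under a fixed prior, $\hat\pi_0\to\essinf h$ for almost every $h$ drawn from it. Taking prior expectations gives $\E\theta=\E(\essinf h)$, so the prior must impose the ZA almost surely.

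\subsection{Robustness and model diagnosis}

\citet{Wen} recommends checking the fitted mixture and seeks diagnostics that also give the direction of an error. Theorem \ref{t1} supplies one for any prior. The Bayesian FDR of $S$ can fall materially below the frequentist estimate only if $\Gamma_-$ is large, that is, only if a null with less mass on $S$ explains the data better. A different approach to checking local fdr's is given by \citet{WS}.

A check of fit cannot detect the failure in Theorem \ref{t3}, however. For every $a$ and every data set, Appendix A shows that the Kullback--Leibler divergence from the observed histogram satisfies
\begin{equation}\label{fit}
\E\{\KL(\hat f\,\|\,h)\mid\pv\}\le\Gamma/m\to0 .
\end{equation}
A model with $a>1$ thus fits perfectly in the limit and agrees with the frequentist estimate based on its own $\hat\pi_0$, even when it rejects every hypothesis. Nor is anti-conservative behavior rare. If $f_1$ is Lipschitz and vanishes somewhere, then $\int1/f_1=\infty$, so $\theta_a<\pi_0$ for every $a>1$. What needs to be checked is the comparison in (\ref{crit}).

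\subsection{Multiple hypothesis testing with non-exchangeable data}

Suppose the hypotheses fall into known groups, whose number may grow with $m$. Give each group an independent copy of model (\ref{model}) with the Dirichlet histogram prior, $r=0$ and $a\le1$. Apply the Bayesian procedure to the pooled local fdr's.

\begin{prop}\label{p1}
Let $K\to\infty$ and $K\log m=o(m_{\min})$, where $m_{\min}$ is the smallest group size. Then $\FDR\le\alpha+o(1)$, uniformly over configurations in which every group has a null fraction of at least a fixed $\pi_0>0$.
\end{prop}
\begin{proof}
See Appendix D.
\end{proof}

For a fixed number of groups, each following its own two-groups model, Theorem \ref{t4} applies group by group. Under the ZA, the procedure then recovers the oracle weighted likelihood ratio rule of \citet{Wen}.

\section{Numerical illustrations}

The numbers in this section are evaluations of the limiting formulas, not simulations. Table \ref{tab} shows the worst case in Theorem \ref{t3}.

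\begin{table}[h!]
\centering
\caption{\label{tab}Limiting worst-case FDR at $\alpha=0.05$. ``All'' means that some configuration leads to the rejection of every hypothesis.}
\begin{tabular}{c|ccccc}
\hline
$\pi_0$ & $a\le1$ & $a=1.5$ & $a=2$ & $a=5$ & $a=10$\\
\hline
0.6 & 0.050 & 0.075 & 0.150 & all & all\\
0.8 & 0.050 & 0.057 & 0.067 & all & all\\
0.9 & 0.050 & 0.053 & 0.056 & 0.090 & all\\
\hline
\end{tabular}
\end{table}

For a smooth example, take $\pi_0=0.6$ and $f_1(p)=2(1-p)$, which is decreasing and satisfies the ZA. The integral in (\ref{thetaa}) equals ${\rm artanh}(x)/x$ with $x=0.4/(1-t)$. The posterior null proportion converges to $0.60$ for $a\le1$, to about $0.58$ for $a=2$, and to about $0.24$ for $a=10$. For $a\ge18$ it converges to zero, and everything is rejected at every fixed level.

\section{Conclusion and discussion}

The agreement of Bayesian and frequentist FDR control has two components. Agreement at a common null proportion follows from a bound on the marginal likelihood and needs no sampling assumption. Whether that null proportion is safe depends on how the prior behaves along rays from the null. For Dirichlet histograms the dividing point is exactly the flat prior. At or below it, the unmodified posterior rule is uniformly valid and asymptotically optimal for every alternative density.

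The validity statements are asymptotic, and we have not tuned the bins for moderate $m$. They require a known null distribution and a null fraction bounded away from zero. Independence of the null $p$-values enters the upper bounds on the FDR only through the concentration of their bin counts. Apart from the first part of Theorem \ref{t1}, the results concern histogram priors. The corresponding conditions for kernel mixtures, including the unimodal models of \citet{Stephens}, are not determined here.

\appendix

\section{Proofs of Theorem 1 and Corollary 1}

Throughout the appendices, $c$ and $C$ are positive constants that do not depend on $m$. Let $v$ be the number of indices with $\gamma_i=0$ in the analyst's model, and let $v(S)$ be the number of those with $p_i\in S$.

The tilted null density is $e^{\lambda\lv_S}/\{1+|S|(e^\lambda-1)\}$. The ratio $M_\lambda/M_0$ is the posterior mean of its product over $\{i:\gamma_i=0\}$. Since $\log(1+x)\le x$ and $v\le m$,
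\begin{equation}\label{mgf}
\E\big[e^{\lambda\{v(S)-v|S|\}}\mid\pv\big]\le\frac{M_\lambda}{M_0}\exp\{m|S|(e^\lambda-1-\lambda)\}.
\end{equation}
For $0<\lambda<3$ we have $e^{\pm\lambda}-1\mp\lambda\le\lambda^2/\{2(1-\lambda/3)\}$. Jensen's inequality then gives
\[
\pm\E\{v(S)-v|S|\mid\pv\}\le\frac{\Gamma_\pm}\lambda+\frac{m|S|\lambda}{2(1-\lambda/3)} .
\]
The infimum over $\lambda$ is the first assertion.

For any histogram density, the likelihood is the multinomial probability of the counts times $Z=(m!)^{-1}\prod_An_A!\,|A|^{-n_A}$. Hence $M_\lambda\le Z$ when $S$ is a union of bins, and $M_0/Z$ is the marginal probability of the counts. Write $a_+=\sum_Aa_A$ and $q_A(s)=(a_A)_s/s!$, where $(a)_s$ is the rising factorial. For $1\le s\le m$ we have $q_A(s)=(a_A/s)\prod_{1\le j<s}(1+a_A/j)\le\prod_{1\le j\le s}(1+a_A/j)$. Therefore
\begin{equation}\label{q}
(a_A\wedge1)/m\le q_A(s)\le(em)^{a_A},\qquad0\le s\le m,
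\end{equation}
and similarly $(a_+)_m/m!\le(em)^{a_+}$. The event $v=0$ has prior probability $1/(m+1)$, so
\[
\frac{M_0}Z\ge\frac1{m+1}\,\frac{m!}{(a_+)_m}\prod_Aq_A(n_A)\ge e^{-\Gamma}.
\]
This redundancy bound, of the type used by \citet{KT}, proves the second assertion. Applied at each node, it also gives $\Gamma=O(K\log m)$ for the P\'olya tree of Remark 3.

The likelihood equals $\prod_i\hat f(p_i)\,e^{-m\KL(\hat f\|h)}$. Thus $\E\{e^{m\KL(\hat f\|h)}\mid\pv\}\le Z/M_0\le e^\Gamma$, and Jensen's inequality gives (\ref{fit}). This step uses only $M_0/Z\ge e^{-\Gamma}$.

For the corollary, let $S$ be the union of the bins inside $(\eta,1]$. Then $|S|\to1-\eta$, and Theorem \ref{t1} gives $m\hat\pi_0|S|\le\#\{i:p_i>\eta\}+o(m)$. Together with $\hat\pi_0\le1$, this proves the first claim.

Next let $t$ be the right endpoint of the bin containing $p_{(i)}$. By construction, $mt\le(1+1/r)mp_{(i)}+1$. The interval $[0,t]$ contains at least $i$ of the $p$-values, so
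\[
i\,\BFDR_i\le\sum_{p_j\le t}u_j\le\hat\pi_0mt+\sqrt{2mt\Gamma}+\Gamma/3\le(\hat\pi_0+\epsilon)mt+\Gamma/\epsilon .
\]
The second claim follows. \qed

\section{Proof of Theorem 2}

We record two facts that are also used later. First, Bernstein's inequality gives, for a binomial variable $N$ with mean $\mu$,
\begin{equation}\label{bern}
\Pr(|N-\mu|>3\sqrt{\mu x}+3x)\le2e^{-3x}.
\end{equation}
Second, suppose that $V_A/n_A\le b\,u_A+\epsilon$ in every nonempty bin. Given the data, $R$ is fixed, and random tie-breaking rejects all members of a bin with the same probability. Averaging over the tie-breaking,
\begin{equation}\label{tofdr}
\E(\FDP\mid\pv)\le b\alpha+\epsilon .
\end{equation}

Under the assumptions of the theorem there are at least $m+1$ count vectors. Hence $\Gamma\ge\log m$ and $K\log m=o(m)$. Consider data with $\min_A\hat f_A\ge\delta$, for a fixed $\delta>0$. With $\chi(x)=x-1-\log x\ge0$, we have $\KL(\hat f\|h)=K^{-1}\sum_A\hat f_A\,\chi(h_A/\hat f_A)$. By (\ref{fit}), the posterior mean of $\sum_A\chi(h_A/\hat f_A)$ is at most $K\Gamma/(m\delta)\to0$. So $\max_A|h_A/\hat f_A-1|\to0$ in posterior probability. Since $\theta/h_A\le1$, uniformly over such data and over bins,
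\begin{equation}\label{ua}
u_A=\E(\theta/h_A\mid\pv)=\E(\theta\mid\pv)/\hat f_A+o(1).
\end{equation}

{\em Sufficiency.} By (\ref{bern}) with $x=\log m$, we have $V_A=(m_0/K)\{1+o(1)\}$ in all bins with probability tending to one, uniformly over $\mathcal C_m(\pi_0)$. On this event $\min_A\hat f_A\ge m_0/m-o(1)$ and $V_A/n_A=(m_0/m)/\hat f_A+o(1)$. Then (\ref{crit}) and (\ref{ua}) give $V_A/n_A\le u_A+o(1)$, and (\ref{tofdr}) applies.

{\em Necessity.} If (\ref{crit}) fails, there are count vectors $(n_A)$ along a subsequence with $\E(\theta\mid\pv)\to b$ and $\min_A\hat f_A\to b'>b$. Choose $b<\alpha<\pi_0<b'$ and $m_0=\lceil\pi_0m\rceil$. With probability tending to one, $V_A\le n_A$ for all $A$. On that event, place the non-null $p$-values so that the counts are exactly $(n_A)$. Because $\E(\theta\mid\pv)=(m\hat\pi_0+1)/(m+2)$, we get $\BFDR_m=\hat\pi_0\to b<\alpha$. Everything is rejected, and $\FDR\to\pi_0>\alpha$.

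{\em The ray condition.} The change of variables $(\theta,g)\mapsto(\theta,h)$ gives (\ref{ray}). The data depend only on $h$, so this is also the posterior law of $\theta$ given $h$. Under the ray condition, it is $e^{(K-1)\theta}$ times a nondecreasing function on $[0,\min_Ah_A]$. Thus $\min_Ah_A-\theta$ is stochastically smaller than an exponential variable with mean $1/(K-1)$. If $\min_A\hat f_A\ge\delta$, the concentration of $h$ gives $\E(\theta\mid\pv)\ge\min_A\hat f_A-o(1)$. For all other data the difference in (\ref{crit}) is at least $-\delta$, and $\delta$ is arbitrary. \qed

\section{The posterior under the Dirichlet histogram prior}

The statements in this appendix are deterministic. They hold along every sequence of data sets and designs satisfying their hypotheses, and probabilities refer to the posterior.

Write $v_A=v(A)$ and $s_A=n_A-v_A$, and set $q_A(s)=0$ for $s<0$. Integrating out $\theta$ and $w$ shows that the posterior mass of $(v_A)$ is proportional to
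\[
\frac{v!\,(m-v)!}{(a_+)_{m-v}}\prod_A\frac{|A|^{v_A}}{v_A!}\,q_A(s_A).
\]
We decouple the bins by an auxiliary variable, as is common for normalized random measures \citep{JLP}. Let $\kappa=a_+-1=aK\{1+o(1)\}$. Given $(v_A)$, draw independent $X\sim{\rm Gamma}(v+1,1)$ and $B\sim{\rm Beta}(m-v+1,\kappa)$, and put $T=X/(mB)$. The two normalizing constants cancel the first factor above. Substituting $X=mTB$, the joint density of $((v_A),T,1-B)$ at $((v_A),t,y)$ is proportional to
\[
e^{mty}y^{\kappa-1}(1-y)^{m+1}\prod_AP_{mt|A|}(v_A)\,q_A(n_A-v_A),\qquad P_x(j)=\frac{e^{-x}x^j}{j!}.
\]
Hence the $v_A$ are independent given $T$. The density of $T$ is proportional to $\omega(t)\prod_A\phi_A(mt|A|)$, where
\[
\omega(t)=\int_0^1e^{mty}y^{\kappa-1}(1-y)^{m+1}dy,\qquad\phi_A(x)=\sum_jP_x(j)\,q_A(n_A-j).
\]

\begin{lemma}\label{l1}
Let $z_A=\min(mT|A|,n_A)$. Given $T$, we have $|v_A-z_A|\le C(\sqrt{z_A\log m}+\log m)$ with probability at least $1-m^{-4}$. If $a_A\le1$, then also $\E\{(z_A-v_A)_+\mid T\}\le Cn_A^{3/4}$.
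\end{lemma}
\begin{proof}
Assume $n_A\ge1$. Write $x=mT|A|$, $z=z_A$ and $j_0=\lfloor z\rfloor$. For $1\le j\le j_0$,
\[
\frac{P_x(j_0-j)}{P_x(j_0)}\le\prod_{i=0}^{j-1}\Big(1-\frac iz\Big)\le\exp\Big\{-\frac{j(j-1)}{2z}\Big\}.
\]
If $j\ge1$ and $j_0+j\le n_A$, then $z=x$ and
\[
\frac{P_x(j_0+j)}{P_x(j_0)}\le\prod_{i=0}^{j-1}\frac z{z+i}\le\exp\Big\{-\frac{j(j-1)}{2(z+j)}\Big\}.
\]
By (\ref{q}), the factor $q_A$ changes these ratios by at most a fixed power of $m$. Summing over at most $m+1$ values proves the first claim.

If $a_A\le1$, then $q_A$ is nonincreasing on $\{0,1,\dots\}$. The first display therefore gives $\Pr(v_A=j_0-j\mid T)\le\exp\{-j(j-1)/(2n_A)\}$. Splitting the expectation at $j=\lceil n_A^{3/4}\rceil$ proves the second claim.
\end{proof}

Say that a sequence of data sets has {\em floor} $\tau\in(0,1]$ if, for each $\tau'<\tau$, there is a $C$ such that $n_A\ge\tau'm|A|-C\log m$ for all bins and all large $m$. By (\ref{design}), this implies $\hat f_A\ge\tau-o(1)$ uniformly over regular bins.

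\begin{lemma}\label{l2}
Suppose the data have floor $\tau$, and fix $\epsilon\in(0,\tau)$. Uniformly in $t\in[0,\tau-\epsilon]$, the log-density of $T$ equals, up to a term not depending on $t$,
\[
K\int_0^tD_m(y)\,dy+o(K),\qquad D_m(y)=\frac a{1-y}-\frac{a-1}K\sum_{A\ {\rm regular}}\frac1{\hat f_A-y}.
\]
\end{lemma}
\begin{proof}
{\em The factor $\omega$.} Let $Y$ have density proportional to the integrand of $\omega(t)$, so that $(\log\omega)'(t)=m\E Y$. Integrate the derivative of $e^{mty}y^b(1-y)^{m+2}$ over $[0,1]$, for $b=\kappa$ and $b=\kappa+1$. This gives
\[
\kappa=(m+2-mt+\kappa)\E Y+mt\,\E Y^2,\qquad(m+2-mt)\E Y^2\le(\kappa+1)\E Y .
\]
Since $\kappa=o(m)$, uniformly on compact subsets of $[0,1)$,
\begin{equation}\label{omega}
(\log\omega)'(t)=\frac{aK}{1-t}+o(K).
\end{equation}

{\em Regular bins.} Differentiating the Poisson weights gives $(\log\phi_A)'(x)=\E\{\psi(s_A)\mid T=t\}$ at $x=mt/K$. Here $\psi(s)=q_A(s-1)/q_A(s)-1$, that is,
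\begin{equation}\label{psi}
\psi(0)=-1,\qquad\psi(s)=\frac{1-a}{s+a-1}\quad(s\ge1).
\end{equation}
This function is bounded. For large $m$ we have $n_A-x\ge\epsilon m/(2K)$. By Lemma \ref{l1}, $s_A=n_A-x+o(m/K)$ with probability at least $1-m^{-4}$. Hence, uniformly in $A$ and $t$,
\[
\frac d{dt}\log\phi_A(mt/K)=\frac{1-a}{\hat f_A-t}+o(1).
\]

{\em Tail bins.} Here $m^{-2}\le q_A(s)\le1$ for $0\le s\le m$. With $x=mt|A|$ and $j_0=\min(\lfloor x\rfloor,n_A)$, it follows that $m^{-2}P_x(j_0)\le\phi_A(x)\le1$. The floor gives $n_A\ge x-C\log m$.

If $x\le2C\log m$, then $P_x(j_0)\ge e^{-x}\ge m^{-2C}$. Otherwise, start from $P_x(\lfloor x\rfloor)\ge c/\sqrt m$ and descend to $j_0$. There are at most $C\log m$ steps, and each loses at most a factor 2. In both cases $|\log\phi_A(x)|=O(\log m)$. The tail bins therefore contribute $O(J\log m)=o(K)$.
\end{proof}

\begin{lemma}\label{l3}
If the data have floor $\tau$, then $\Pr\{T<\ell_a(\tau)-\epsilon\}\to0$ for every $\epsilon>0$. Moreover, $u_A\ge\ell_a(\tau)/\hat f_A-o(1)$ uniformly over regular bins.
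\end{lemma}
\begin{proof}
Write $\ell=\ell_a(\tau)$. We may assume $0<\epsilon<\ell$. On $[0,\ell-\epsilon/3]$,
\[
D_m(y)\ge\frac a{1-y}-\frac{(a-1)_+}{\tau-y}-o(1)\ge c>0 .
\]
For $a>1$, the last step uses $a(\tau-y)-(a-1)(1-y)=\ell-y$. By Lemma \ref{l2}, the density of $T$ everywhere on $[\ell-2\epsilon/3,\ell-\epsilon/3]$ exceeds its maximum on $[0,\ell-\epsilon]$ by a factor $\exp\{cK\epsilon/3-o(K)\}\to\infty$. This proves the first claim.

When $T\ge\ell-\epsilon$ and $m$ is large, $z_A\ge(\ell-\epsilon)m/K$ in every regular bin. Also $n_A/\log m\to\infty$ uniformly in these bins. The second claim follows from Lemma \ref{l1} and $u_A=\E v_A/n_A$.
\end{proof}

\begin{lemma}\label{l4}
If $\|\hat f-f_c\|_1\to0$ and the data have floor $\bar\pi>0$, then
\[
\sum_A\big|\E v_A-\theta_am|A|\,\big|=o(m).
\]
\end{lemma}
\begin{proof}
There are $O(K)$ bins. By Lemma \ref{l1} and the Cauchy--Schwarz inequality, $\sum_A\E|v_A-z_A|=o(m)$. It remains to bound the mean of $W=m^{-1}\sum_A|z_A-\theta_am|A|\,|$, which is at most 2.

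If $\bar\pi=1$, then $f_c=1$, $\theta_a=1$ and $W\le(1-T)_++\|\hat f-1\|_1$. Lemma \ref{l3} finishes this case. If $\bar\pi<1$, then $W\le|T-\theta_a|+\|\hat f-f_c\|_1$, because $f_c\ge\theta_a$. It suffices to show that $T\to\theta_a$ in probability.

{\em Step 1: an upper bound.} Fix a small $\epsilon>0$. By Lebesgue differentiation, some interval $I$ has $\int_If_c<(\bar\pi+\epsilon)|I|$. Let $S$ be the union of the bins inside $I$, so that $|S|\to|I|$. For any $\delta>0$, (\ref{mgf}) with $\lambda=-\delta$ gives
\[
\Pr\{v|S|-v(S)>\delta m\}\le\exp(\Gamma-m\delta^2/2)\to0 .
\]
Since $v(S)\le m\int_S\hat f$, we have $v/m\le\bar\pi+2\epsilon<1$ with probability tending to one. On this event, $B\to1$ and $(X-v)/m\to0$ in probability. Hence $\Pr(T>\bar\pi+3\epsilon)\to0$.

{\em Step 2: the range below $\bar\pi$.} Uniformly on compact subsets of $[0,\bar\pi)$,
\[
D_m(t)\to D(t)=\frac{a-(a-1)H(t)}{1-t},\qquad H(t)=\int_0^1\frac{1-t}{f_c-t}.
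\]
With $x=1/(1-t)$, we have $H=\int\{1+x(f_c-1)\}^{-1}$. This is strictly convex in $x\in[0,1/(1-\bar\pi))$ and, by Jensen's inequality, minimal at $x=0$. So $H$ is strictly increasing in $t$. Consequently $\Lambda(t)=\int_0^tD$ increases strictly on $[0,\theta_a)$ and decreases strictly on $(\theta_a,\bar\pi)$. Lemma \ref{l2} now gives
\[
\Pr(T\le\bar\pi-\epsilon,\ |T-\theta_a|>\delta)\to0\qquad\mbox{for all }\epsilon,\delta>0 .
\]
If $\theta_a=\bar\pi$, this and Step 1 complete the proof.

{\em Step 3: a neighborhood of $\bar\pi$.} If $\theta_a<\bar\pi$, then $a>1$, and each regular $\phi_A$ is nonincreasing by (\ref{psi}). The product of the tail factors is at most one everywhere, and it is $e^{-o(K)}$ at $t=\bar\pi-\epsilon$. By (\ref{omega}), with the normalization of Lemma \ref{l2}, the log-density on $[\bar\pi-\epsilon,\bar\pi+3\epsilon]$ is at most $K\{\Lambda(\bar\pi-\epsilon)+C\epsilon\}+o(K)$. The constant $C$ does not depend on $\epsilon$ when $\epsilon$ is small. Choose $\epsilon$ so that $\Lambda(\bar\pi-\epsilon)+C\epsilon<\Lambda(\theta_a)$. This interval then has vanishing probability as well.
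\end{proof}

\section{Proofs of Theorem 3 and Proposition 1}

{\em Part 1.} Let $\mu_A=m_0|A|$ and $L=\log\log m$. Consider the event on which
\begin{enumerate}
\item[(i)] $|V_A-\mu_A|\le3\sqrt{\mu_A\log m}+3\log m$ in every bin;
\item[(ii)] $V_A\le\mu_A+3\sqrt{\mu_AL}+3L$ in every tail bin;
\item[(iii)] no null $p$-value is smaller than $1/(m\log m)$.
\end{enumerate}
By (\ref{bern}) and $J=O(\log^2m)$, it has probability $1-O(1/\log m)$ in every configuration.

Take any sequence of outcomes in this event with $m_0\ge\pi_0m$. Passing to a subsequence, assume $m_0/m\to\tau\ge\pi_0$. Put $b=\ell_a(\tau)/\tau$, so that $\ell_a(\pi_0)/\pi_0\le b\le1$. By (\ref{tofdr}), it suffices to show that
\begin{equation}\label{goal}
u_A\ge b\,V_A/n_A-o(1)\quad\mbox{uniformly over nonempty bins.}
\end{equation}
By (i), the data have floor $\tau$. In regular bins $V_A/n_A=\tau/\hat f_A+o(1)$, so (\ref{goal}) follows from Lemma \ref{l3}.

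Now consider a tail bin with $V_A>0$, and fix $b'\in(0,b)$. By Lemma \ref{l3}, the event $mT\ge b'm_0$ has posterior probability $1-o(1)$. Condition on such a value of $T$.

Suppose first that $n_A\ge L^2$. By (ii) and $V_A\le n_A$,
\[
z_A\ge b'\min(\mu_A,n_A)\ge b'\big(V_A-3\sqrt{n_AL}-3L\big).
\]
The second part of Lemma \ref{l1} gives $\E(v_A\mid T)/n_A\ge b'V_A/n_A-O(L^{-1/2})$.

Suppose instead that $n_A<L^2$. The length of a tail bin is at least its right endpoint divided by $r+1$. By (iii), $x=mT|A|\ge c/\log^2m$. Since $q_A(s)\le1/m$ for $s\ge1$,
\[
\frac{\Pr(s_A\ge1\mid T)}{\Pr(s_A=0\mid T)}=\sum_{s=1}^{n_A}\frac{q_A(s)\,n_A!}{(n_A-s)!\,x^s}\le\frac{n_A}m\max\Big(1,\frac{n_A}x\Big)^{n_A}\le\frac{e^{CL^3}}m\to0 .
\]
Thus $u_A=1-o(1)$ in this case. Letting $b'\uparrow b$ proves (\ref{goal}).

{\em Parts 2 and 3.} We use Theorem \ref{t4}, whose proof does not rely on this appendix. Take the two-groups model with null probability $\tau\in(\pi_0,1)$ and $f_1=\lv_{[0,\delta]}/\delta$. Given the labels, it is a configuration that lies in $\mathcal C_m(\pi_0)$ with probability tending to one.

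As $\delta\to0$, the integral in (\ref{thetaa}) tends to the strictly increasing function $(1-t)/(\tau-t)$. Hence $\theta_a\to\ell_a(\tau)$ when $a>1$, and $\theta_a=\tau=\ell_a(\tau)$ when $a\le1$. Also $\alpha_*\to0$.

If $\alpha<\ell_a(\pi_0)$, part 2 of Theorem \ref{t4} gives $\FDR\to\alpha\tau/\theta_a$ for small $\delta$. Letting $\delta\to0$ and then $\tau\downarrow\pi_0$ matches the upper bound of part 1. If $\alpha>\ell_a(\pi_0)$, choose $\tau$ and $\delta$ with $\theta_a<\alpha$. Then $\BFDR_m\xrightarrow{p}\theta_a$, so everything is rejected with probability tending to one. The same holds conditionally on a suitable sequence of label vectors. \qed

\medskip
{\em Proposition \ref{p1}.} For large $m$ there are at most $m$ bins in all. By (\ref{bern}) with $x=\log m$, every null count is within a factor $1+o(1)$ of its mean, with probability tending to one. On this event, any sequence of groups whose null fractions converge to $\tau$ has floor $\tau$, with the group size in place of $m$. Lemma \ref{l3} gives $V_A/n_A\le u_A+o(1)$ along every such sequence, and hence uniformly over groups and bins. Now apply (\ref{tofdr}). \qed

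\section{Proof of Theorem 4}

{\em Part 1.} Let $\bar f$ be the histogram whose height $\bar f_A\ge\bar\pi$ is the mean of $f_c$ on $A$. The bin lengths tend to zero, so $\|\bar f-f_c\|_1\to0$. Apply (\ref{bern}) with $x=\log m$ to each $n_A$. With probability tending to one, all the resulting bounds hold. They imply that $\|\hat f-\bar f\|_1\to0$ and that the data have floor $\bar\pi$, so Lemma \ref{l4} applies. Furthermore,
\begin{equation}\label{split}
\begin{aligned}
\frac1m\sum_i\Big|u_i-\frac{\theta_a}{f_c(p_i)}\Big|\le{}&\frac1m\sum_A\big|\E(v_A\mid\pv)-\theta_am|A|\,\big|+\|\hat f-\bar f\|_1\\
&+\frac{\theta_a}m\sum_i\Big|\frac1{\bar f(p_i)}-\frac1{f_c(p_i)}\Big| .
\end{aligned}
\end{equation}
The last term has expectation at most $\|\bar f-f_c\|_1$. This proves part 1. Since $\E\{1/f_c(p_i)\}=1$, it also follows that $\BFDR_m\xrightarrow{p}\theta_a$.

{\em Part 2.} If $\theta_a=0$, everything is rejected with probability tending to one. Assume $\theta_a>0$. Because $\alpha>\alpha_*$, part 1 shows that at least $cm$ of the $u_i$ are below $\alpha-c$, with probability tending to one. Then $R\ge cm$. The path is nondecreasing and its increment at $i$ is at most $1/i$, so $\BFDR_R\xrightarrow{p}\min(\alpha,\theta_a)$.

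Given the data, the true labels are independent, with null probabilities $\pi_0/f_c(p_i)$. Therefore, for any rejection set $\mathcal R$ chosen from the data and independent randomness,
\begin{equation}\label{labels}
\#\{\mbox{true nulls in }\mathcal R\}=\sum_{i\in\mathcal R}\frac{\pi_0}{f_c(p_i)}+O_p(\sqrt m)=\frac{\pi_0}{\theta_a}\sum_{i\in\mathcal R}u_i+o_p(m).
\end{equation}
Part 2 follows on dividing by $R$.

{\em Part 3.} Let $\mathcal R$ be the competitor's rejection set. The same law of the data arises from a two-groups model with null probability $\bar\pi=\theta_a$. Applying (\ref{labels}) and the competitor's validity in that model gives $\sum_{i\in\mathcal R}(u_i-\alpha)\le o_p(m)$. This statement does not involve the labels, so it also holds in the original model.

The sequence $G(j)=\sum_{i\le j}(u_{(i)}-\alpha)$ is convex, and its minimum is below $-cm$ with probability tending to one. If $R<m$, then $G(R+1)>0$, so all later increments are at least $c$. Since $G(\#\mathcal R)\le o_p(m)$, we obtain $\#\mathcal R\le R+o_p(m)$.

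By (\ref{labels}), the number of true discoveries in $\mathcal R$ is $\sum_{i\in\mathcal R}(1-\pi_0u_i/\bar\pi)+o_p(m)$. The summands lie in $[0,1]$, and the Bayesian procedure selects the $R$ largest. This proves part 3. \qed

\section{Proof of Theorem 5}

Let $M^{(k)}$ be the marginal likelihood with $2^k$ bins, and let $\hat M^{(k)}$ be the maximum likelihood over such histograms. Appendix A gives $e^{-C2^k\log m}\hat M^{(k)}\le M^{(k)}\le\hat M^{(k)}$. Also $\hat M^{(k+j)}\le2^{jm}\hat M^{(k)}$, since a histogram on $2^{k+j}$ bins is at most $2^j$ times its average over the coarser bins.

{\em Large $k$.} Put $b_k=\inf_{j\ge k}\log(\rho_j/\rho_{j+1})/(j2^j)$, which increases to infinity. Let $k_m$ be the least $k$ with $b_kk2^k\ge3m$. By minimality $k_m2^{k_m}=o(m)$, and so $2^{k_m}\log m=o(m)$. For every data set,
\[
\Pr(k>k_m\mid\pv)\le e^{o(m)}\sum_{j\ge1}(2e^{-3})^{jm}\to0 .
\]

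{\em Intermediate $k$.} Take any $l_m\to\infty$ with $l_m\le k_m$. With probability tending to one, the bounds from (\ref{bern}) with $x=\log m$ hold for the counts in all bins at all levels $k\le k_m$. On this event, Lemmas \ref{l3} and \ref{l4} apply along every sequence of levels in $[l_m,k_m]$, and hence uniformly over these levels.

Let $\bar f^{(k)}$ be the average of $f_c$ at level $k$. By martingale convergence, $\sup_{k\ge l_m}|1/\bar f^{(k)}-1/f_c|\to0$ almost everywhere, and this function is bounded by $1/\bar\pi$. So the right side of (\ref{split}), computed given $k$, tends to zero in probability uniformly over $l_m\le k\le k_m$. If $f_c$ is bounded, then $\max_A\hat f_A\le\esssup f_c+o(1)$. Lemma \ref{l3} then shows that all local fdr's given $k$ are at least $\alpha_*-o(1)$.

{\em Small $k$.} Suppose $f_c$ is not a dyadic histogram. For each fixed $k$, some $k'>k$ has $\bar f^{(k')}\ne\bar f^{(k)}$. Then
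\[
m^{-1}\log\big(M^{(k')}/M^{(k)}\big)\xrightarrow{p}\KL(\bar f^{(k')}\,\|\,\bar f^{(k)})>0,
\]
so the posterior probability of $k$ tends to zero. If $l_m$ grows slowly enough, $\Pr(k<l_m\mid\pv)\xrightarrow{p}0$.

Suppose instead that $f_c$ is uniform, and fix $k$. By (\ref{fit}), $h\to1$ in posterior probability given $k$. By (\ref{ray}) and Remark 3, the law of $\theta$ given $h$ stochastically dominates the law with density proportional to $1/(1-\theta)$ on $[0,\min_Ah_A]$. Hence $\theta\to1$, and all local fdr's given $k$ tend to one. This holds uniformly over $k<l_m$ if $l_m$ grows slowly enough.

In either case, averaging over $k$ gives part 1 of Theorem \ref{t4} and $\min_iu_i\ge\alpha_*-o_p(1)$. The second statement rules out rejections when $\alpha<\alpha_*$. Parts 2 and 3 of Theorem \ref{t4} were deduced from part 1 alone, so they hold as well. \qed

\end{document}
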